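\documentclass[letterpaper,10pt,onecolumn,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{ass}{Assumption}
\def\rd{\mathrm{d}}
\def\re{\mathrm{e}}
\def\rT{\mathrm{T}}
\def\bE{\mathbf{E}}
\def\ba{\mathbf{a}}
\def\mR{\mathbb{R}}
\def\cA{\mathcal{A}}
\def\cE{\mathcal{E}}
\def\cG{\mathcal{G}}
\def\cJ{\mathcal{J}}
\def\cQ{\mathcal{Q}}
\def\cR{\mathcal{R}}
\def\cW{\mathcal{W}}
\def\sH{\mathsf{H}}
\def\sK{\mathsf{K}}
\def\sP{\mathsf{P}}
\def\su{\mathsf{u}}
\def\Re{\mathrm{Re}\,}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\dist}{dist}

\title{\LARGE\bf Local Least Squares Filters and an Entanglement Area Law for Weakly Anharmonic Quantum Lattices with a Stable Localized Kalman Filter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\pagestyle{plain}

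\begin{abstract}
This paper treats the filtering problem for a lattice of quantum oscillators under continuous homodyne detection. The linear part of the dynamics has finite range and arbitrary strength, and its Kalman filter is assumed to be exponentially stable and localized in space. This holds for harmonic lattices whose positions are measured at any positive rate and efficiency. The nonlinear part is a finite range potential in Weyl quantization form, whose local Fourier transforms have a sufficiently small exponential moment. We derive linear equations of Kirkwood-Salsburg type for a multi-time posterior quasi-characteristic function (QCF) and control them by a fractional moment under the law of the record. For every initial state with bounded energy at each site, and after a transient of order $\ln(1/\delta)$, a local value of the posterior QCF is recovered with mean error $\delta$ from the Kalman filter output by a least squares problem of size $\exp(O(\ln^2(1/\delta)))$. Up to exponentially decaying transients, posterior correlations decay exponentially in the mean and, if all channels are detected, the mean entanglement entropy obeys an area law. In the latter case the state purifies in a time logarithmic in the number of sites. The smallness threshold and all constants are independent of the lattice size and of time.
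\end{abstract}

\section{INTRODUCTION}

The conditional state of a continuously observed quantum system is governed by the filtering equation of Belavkin \cite{B,BVJ}. For linear systems in Gaussian states, this equation reduces to the Kalman filter, whose complexity is polynomial in the number of modes. A nonquadratic potential, however weak, generally destroys this reduction. The posterior state is then a function of all the system variables, and its direct discretization is exponentially expensive.

A phase-space description of such systems was given by Vladimirov \cite{V}. He represented the nonquadratic part of the Hamiltonian as an integral of Weyl operators, obtained a closed equation for the posterior quasi-characteristic function (QCF), and proposed a Gaussian correction to the Kalman filter. He left open its error analysis and the development of richer approximations. Other reduced filters are studied in \cite{EWP,GZP,VM}, and stability of finite-dimensional quantum filters in \cite{VH}. These works lead to the question whether the Kalman filter can be corrected \emph{to any accuracy, at a fixed nonlinearity, with an effort per site which grows neither with the system nor with time}.

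For classical lattice models, dimension-free filters were constructed by Rebeschini and van Handel \cite{RV1} from decay of conditional correlations, a property which conditioning can destroy \cite{RV2}. Their comparison method uses positivity of the transition kernels, which the Wigner-Moyal dynamics lack. In quantum systems, the same issue appears in the study of measurement-induced entanglement and purification transitions \cite{GH,LCF,SRN}. For free bosons with short range coupling, position measurements of any strength produce an area law \cite{MRB,YA}. Those calculations rely on the posterior covariance being deterministic. The monitored sine-Gordon model has been investigated through an approximation based on the most likely record \cite{DLFR}. We know of no earlier proof that the Gaussian area law phase survives a nonzero interaction.

The present paper answers the above question and proves this stability under three hypotheses: the linear part has finite range and an exponentially stable, spatially localized Kalman filter; the nonlinearity is a finite range potential which is small in an exponentially weighted Fourier norm; and the initial energy at each site is bounded. We construct a local filter whose mean error decays exponentially with its radius (Theorem~\ref{th:filter}) and prove decay of posterior correlations (Theorem~\ref{th:corr}). For complete detection, we obtain an area law and purification in logarithmic time (Theorem~\ref{th:area}). The lattice dimension is arbitrary. The measurement may be arbitrarily weak compared with the harmonic coupling between sites, at the price of a smaller admissible nonlinearity.

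The Weyl form of the potential turns the Dyson series into a gas of particles in space-time, with complex activities which depend on the record. These activities are unbounded, and a large system contains regions where the usual convergence criteria fail. We use the Kirkwood-Salsburg equations of this gas, with Ruelle's choice of the particle to be removed \cite{R}, for two copies of the system, in the manner of duplicate variable arguments \cite{G}. The unbounded factors cancel between the copies. What remains has the square of the likelihood in its denominator, and its moment of order $1/2$ is controlled by unitarity of the Weyl operators. The use of fractional moments is borrowed from localization theory \cite{AM}. Our least squares problem is similar in spirit to Moitra's linear programs for approximate counting \cite{M}.

Section~\ref{sec:sys} specifies the systems. Section~\ref{sec:QCF} derives equations for the multi-time QCF. Section~\ref{sec:LS} reduces them to a finite least squares problem, and Section~\ref{sec:mom} bounds its value. Section~\ref{sec:filt} establishes the accuracy of the filter and the decay of correlations. Section~\ref{sec:area} proves the area law. Section~\ref{sec:conc} discusses the scope of the results.

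\section{LATTICE SYSTEMS AND THEIR KALMAN FILTERS}\label{sec:sys}

Let $\Lambda\subset\mathbb{Z}^d$ be a finite box with the $\ell^1$ distance. Each site $j$ carries a position-momentum pair $X_j=(q_j,p_j)$, with $[q_j,p_j]=i$. These form a vector $X$ of $n=2|\Lambda|$ operators with $[X,X^\rT]=2i\Theta$. The Weyl operators $\cW_u:=\re^{iu^\rT X}$ satisfy
\begin{equation}\label{CCR}
\cW_u\cW_v=\re^{-iu^\rT\Theta v}\cW_{u+v}.
\end{equation}
As in \cite[Section V]{V}, the system-field coupling operators form a vector $NX$, with $N\in\mR^{m\times n}$, and the Hamiltonian is
\begin{equation}\label{H}
\frac12X^\rT RX+V,\qquad V:=\sum_{j\in\Lambda}\int\cW_v\,\Psi_j(\rd v).
\end{equation}
Here, $R$ is real symmetric and $\Psi_j$ is a complex measure with $\Psi_j(-\rd v)=\overline{\Psi_j(\rd v)}$. It is concentrated on vectors whose nonzero entries are position entries at sites within distance $r$ of $j$. Examples are $\cos q_j$, $\cos(q_j-q_l)$ for neighbouring sites, and Gaussian bumps.

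The system is driven by the vector $W$ of quadratures of $m/2$ vacuum field channels, with Ito matrix $I_m+iJ$, where $J:=\left[\begin{smallmatrix}0&I\\-I&0\end{smallmatrix}\right]$. The Hudson-Parthasarathy equations \cite{HP} for $X$ and the record $Z$ are
\begin{gather}\label{dX}
\rd X=(AX+i[V,X])\rd t+B\rd W,\qquad \rd Z=CX\rd t+F\rd W,\\
\nonumber A:=2\Theta(R+N^\rT JN),\qquad B:=2\Theta N^\rT,\qquad C:=2FJN.
\end{gather}
The matrix $F$ consists of some of the first $m/2$ rows of $I_m$. Detection is \emph{complete} if it contains all of them. Inefficient detection is modelled by splitting a channel into observed and unobserved parts. The posterior QCF is $\Phi(t,u):=\bE(\cW_u(t)\mid Z(s),\,s\le t)$.

Each channel is attached to a site, with at most $K_0$ channels per site. The entries of $R$ and $N$ are bounded by $K_0$ and vanish between sites more than $r$ apart. The initial state is any density operator with
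\begin{equation}\label{energy}
\max_j\bE|X_j(0)|^2\le\cE .
\end{equation}
It may be mixed, non-Gaussian and entangled over long distances. These conditions are in force throughout.

\begin{ass}\label{ass}
There is a real symmetric matrix $\Sigma$, with $\Sigma+i\Theta\succcurlyeq0$, which solves the Riccati equation
\begin{equation}\label{ARE}
A\Sigma+\Sigma A^\rT+BB^\rT=GG^\rT,\qquad G:=\Sigma C^\rT+BF^\rT .
\end{equation}
For some $\alpha_0>0$, the site blocks of $\Sigma$ and of the exponential of $\cA:=A-GC$ satisfy
\begin{equation}\label{loc}
|\Sigma_{jl}|\le K_0\re^{-\alpha_0|j-l|},\qquad |(\re^{s\cA})_{jl}|\le K_0\re^{-\alpha_0(s+|j-l|)},\qquad s\ge0 .
\end{equation}
\end{ass}

The weak nonlinearity condition is
\begin{equation}\label{weak}
\varepsilon:=\max_j\int\re^{b|v|}\,|\Psi_j|(\rd v)\le\varepsilon_0 .
\end{equation}
The constants $b\ge1$ and $\varepsilon_0\in(0,1]$ are fixed in Lemma~\ref{lem:mom} and depend only on $d,r,K_0,\alpha_0$. We write $K$ and $c$ for positive constants which depend only on these four parameters and $\cE$, and which may change from line to line. In particular, they do not depend on $\Lambda$ or on time.

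\begin{thm}\label{th:pos}
Let the quadratic Hamiltonian be $\frac12(|p|^2+q^\rT\sK q)$, where $\sK$ is any real symmetric matrix of range $r$. Let every site have an observed channel with Lindblad operator $\sqrt{\eta\kappa}\,q_j$ and, if $\eta<1$, an unobserved one with operator $\sqrt{(1-\eta)\kappa}\,q_j$. Then Assumption~\ref{ass} holds for all $\kappa>0$ and $0<\eta\le1$, with constants depending only on $r,\kappa,\eta$ and an upper bound for $\|\sK\|$.
\end{thm}
\begin{proof}
In the ordering $(q,p)$, we have $A=\left[\begin{smallmatrix}0&I\\-\sK&0\end{smallmatrix}\right]$, $BB^\rT=\mathrm{diag}(0,\kappa I)$, $BF^\rT=0$ and $C=2\sqrt{\eta\kappa}\,[I\ \ 0]$. Put $\Upsilon:=(\sK^2+4\eta\kappa^2I)^{1/2}$ and $D:=(2(\Upsilon-\sK))^{1/2}$. As in the one-mode case \cite{DJ}, substitution shows that (\ref{ARE}) holds with
\[
\Sigma=\frac1{4\eta\kappa}\begin{bmatrix}D&\Upsilon-\sK\\ \Upsilon-\sK&\Upsilon D\end{bmatrix},\qquad
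\cA=\begin{bmatrix}-D&I\\-\Upsilon&0\end{bmatrix}.
\]
If $\sK$ is replaced with a real number, then $D,\Upsilon>0$ and $\det\Sigma=1/(4\eta)\ge1/4$. Hence $\Sigma+i\Theta\succcurlyeq0$ and $\cA$ is Hurwitz. By compactness, these $(2\times2)$-matrix functions are analytic in a complex neighbourhood of $[-\|\sK\|,\|\sK\|]$ on which $|\Sigma|\le K$ and $|\re^{s\cA}|\le K\re^{-cs}$. By Bernstein's theorem, polynomials of degree $k$ approximate them on the interval with errors $K\re^{-ck}$ and $K\re^{-cs-ck}$. Such a polynomial of $\sK$ has range $kr$, which gives (\ref{loc}); compare \cite{BG}.
\end{proof}

No damping, positivity of $\sK$ or translation invariance is needed here. Also, rescaling $q$ by $\kappa^{-1/4}$ and time by $\kappa^{-1/2}$ replaces $(\kappa,\sK,V(q))$ with $(1,\sK/\kappa,\kappa^{-1/2}V(\kappa^{-1/4}q))$. Thus the results below also cover potentials of any size, with some uniformly bounded exponential Fourier moment, when $\kappa$ is large enough.

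We run the stationary Kalman filter of the linear part on the actual record:
\begin{equation}\label{kal}
\rd\mu=A\mu\,\rd t+G\rd\chi,\qquad \rd\chi:=\rd Z-C\mu\,\rd t,\qquad \mu(0)=0,\qquad e:=X-\mu .
\end{equation}

\begin{lem}\label{lem:e}
Under Assumption~\ref{ass} and (\ref{weak}), $\bE|e_j(s)|^2\le K$ for all $j$ and $s$. Moreover, $\chi$ is a standard Wiener process plus the time integral of a process whose entries have second moments at most $K$.
\end{lem}
\begin{proof}
By (\ref{dX}) and (\ref{kal}),
\begin{equation}\label{de}
\rd e=(\cA e+i[V,X])\rd t+(B-GF)\rd W,\qquad e(0)=X(0).
\end{equation}
The entries of $[V,X]$ have norms at most $K\varepsilon$. Variation of constants, (\ref{energy}), (\ref{loc}) and the Ito isometry give the first claim. The second follows because $\rd\chi-C\bE(e\mid Z)\rd t$ is the increment of the true innovation process \cite{BVJ}.
\end{proof}

\section{EQUATIONS FOR THE MULTI-TIME POSTERIOR QUASI-CHARACTERISTIC FUNCTION}\label{sec:QCF}

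Fix a time $t$, a site $o$, and a vector $u\in\mR^n$ supported within distance $r$ of $o$. Fix also disjoint sets $S,E\subset\Lambda$ which do not meet the support of $u$. For filtering, both are empty. They are needed for the study of entanglement.

Let $\psi$ be a purification of the initial state by an inert reference system. At time $t$, translate the system by $-\mu(t)$, so that $X$ represents $e(t)$. Then measure the sites of $S$ by projection onto coherent states, with outcome $\beta$. In expectations, $\re^{ig_S^\rT\beta}$ is represented by $\re^{ig_S^\rT e_S(t)-|g_S|^2/4}$. The data are $y:=(Z,\beta)$, or equivalently $(\chi,\beta)$.

By the Wiener-Ito isomorphism, the final state is a function $\psi(y)$ with values in the space of the remaining sites, the reference system and the unobserved channels. Its squared norm $\wp(y)$ is the density of the data with respect to the product $\rd y$ of the Wiener and Lebesgue measures. Expectations of functions of $y$ are taken under $\wp\,\rd y$. We denote by $\rho$ the normalized conditional state of $\Lambda\setminus S$ and the reference system.

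A \emph{charge} $\xi=(s,j,\pm,v)$ consists of a time $s\in[0,t)$, a site, a sign, and a vector of the kind allowed for $\Psi_j$. We also admit the \emph{root} charge $\xi_0:=(t,o,+,u)$. A \emph{configuration} $f=f_++f_-$ is a finite real linear combination of charges, split according to their signs; scalars act on $v$. Let $\psi_{f_\pm}(y)$ be the final state obtained when the evolution is interrupted by $\cW_{\pm v}$ at the time of each charge of $f_\pm$. Simultaneous insertions commute. By unitarity,
\begin{equation}\label{unit}
\int\|\psi_{f_\pm}(y)\|^2\rd y=\|\psi\|^2 .
\end{equation}
Let $O=O(y)$ be an operator on $E$ and the reference system, with $\|O\|\le1$. The multi-time posterior QCF is
\begin{equation}\label{PhiO}
\Phi_O(f):=\re^{-i\mu(f)}\langle\psi_{f_-}(y),O\psi_{f_+}(y)\rangle/\wp(y),\qquad \mu(\xi):=v^\rT\mu(s),
\end{equation}
where $\mu(\cdot)$ is extended linearly. In particular, $\Phi_O(0)=\Tr(\rho O)$ and $\Phi_O(\xi_0)=\Tr(\rho\cW_uO)$. If $S=\emptyset$, then $\Phi(t,u)=\re^{iu^\rT\mu(t)}\Phi_I(\xi_0)$.

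The coefficients of the equations for $\Phi_O$ come from the \emph{Gaussian model}, which has $V=0$ and the initial Gaussian state with mean zero and covariance $\Sigma$. By (\ref{ARE}) and (\ref{de}), in this model $\bE(e(s)e(s)^\rT)=\Sigma+i\Theta$, and $\chi$ is a Wiener process whose past is uncorrelated with $e(s)$.

Associate the operator $v^\rT e(s)$ with a charge. Place the minus charges on the left and the plus charges on the right, with times increasing towards the middle. In the middle, place the test functionals $g(y):=\int_0^tg(s)^\rT\rd\chi(s)+g_S^\rT\beta$. A vector $w$ supported on $E$ is treated as a further charge at time $t$. Expectations of products in this order define a symmetric bilinear form $\cQ$. With $v_\xi(s'):=\re^{(s'-s)\cA}(\Sigma\pm i\Theta)v$ and $M:=\Sigma_{SS}+\frac12I$, it is given by
\begin{gather*}
\cQ(\xi,\xi')=v'^\rT v_\xi(s')\quad(s\le s'),\qquad
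\cQ(g,g)=\int_0^tg^\rT g\,\rd s+g_S^\rT Mg_S,\\
\cQ(\xi,g)=\int_s^tg(s')^\rT Cv_\xi(s')\rd s'+g_S^\rT v_\xi(t)_S .
\end{gather*}
The complex test functional $g_\xi:=(\mathbf 1_{[s,t]}Cv_\xi,\ M^{-1}v_\xi(t)_S)$ satisfies $\cQ(\xi-g_\xi,g)=0$ for all $g$. Define
\begin{equation}\label{Gam}
\Gamma(\xi,\xi'):=\cQ(\xi,\xi')-\cQ(g_\xi,g_{\xi'}),\qquad
\mathfrak m(\xi):=g_\xi(y)=\zeta(s)^\rT(\Sigma\pm i\Theta)v,
\end{equation}
and extend them linearly in each argument. Here, $\zeta$ is the adjoint variable of the Kalman smoother:
\begin{equation}\label{zeta}
\zeta(s):=\int_s^t\re^{(s'-s)\cA^\rT}C^\rT\rd\chi(s')+\re^{(t-s)\cA^\rT}M^{-1}\beta ,
\end{equation}
with $M^{-1}\beta$ extended by zero outside $S$. Let $\su(\cdot)$ denote the coefficient of $X(0)$ in the operator associated with a charge or a test functional when $V=0$. Thus,
\[
\su(\xi)=\re^{s\cA^\rT}v,\qquad \su(g)=\int_0^t\re^{s\cA^\rT}C^\rT g(s)\rd s+\re^{t\cA^\rT}g_S .
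\]
For a charge $h$, define complex vectors $\theta$, $\theta_\pm$, and a vector $\theta_E$ supported on $E$, by
\begin{equation}\label{theta}
\theta:=\su(h-g_h),\qquad \theta_\pm:=\tfrac12(\theta\pm i\Theta^{-1}\Sigma\theta),\qquad 2iw^\rT\Theta\theta_E=-\Gamma(h,w)\ \text{ for all $w$ on $E$}.
\end{equation}

The entries of $M^{-1}$ decay exponentially, uniformly in $S$. Indeed, $M\succcurlyeq\frac12I$, and conjugation by the weight $\re^{a|\cdot-j|}$ changes $M$ by $O(a)$ in norm \cite{CT}. All the above kernels are therefore convolutions of exponentially decaying kernels. Put $\dist(\xi,\xi'):=|\lfloor s\rfloor-\lfloor s'\rfloor|+|j-j'|$. For some $\alpha>0$, and for $h=(s,j,\pm,v)$,
\begin{equation}\label{decay}
\begin{gathered}
|\Gamma(\xi,\xi')|\le K|v||v'|\re^{-\alpha\dist(\xi,\xi')},\\
|(\theta_\pm)_l|\le K|v|\re^{-\alpha(s+|j-l|)},\qquad
|(\theta_E)_l|\le K|v|\re^{-\alpha|j-l|}.
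\end{gathered}
\end{equation}
The first bound also holds for the derivative in the time of a non-root charge. There is no jump at $s=s'$, since $v^\rT\Theta v'=0$ for position vectors.

The vectors (\ref{theta}) will act through unbounded Weyl operators, so we introduce cut-offs, to be removed in Section~\ref{sec:filt}. Fix an integer $L$ with
\[
2L\le\min(t,\dist(o,E)).
\]
We assume that $L$ exceeds both $|u|+1$ and a large constant, since otherwise the estimates of Section~\ref{sec:filt} are trivial. Put $d_l:=t+|l-o|$ for sites at time $0$, and $d_l:=|l-o|$ for sites of $E$ at time $t$. Let $\Pi_0$ and $\Pi_E$ project onto the states in which each of the respective sites has at most $\re^{\alpha d_l/4}$ quanta. Until Section~\ref{sec:filt}, we assume that
\begin{equation}\label{cut}
\psi=\Pi_0\psi,\qquad O=\Pi_EO\Pi_E .
\end{equation}
The case $O=I$ is included by taking $E=\emptyset$. Under (\ref{cut}), the reference system can be taken finite-dimensional.

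Let $\Phi_O^h(f)$ be defined by (\ref{PhiO}), with the same denominator, after three replacements: the initial vector of $\psi_{f_+}$ becomes $\cW_{\theta_+}\psi$, that of $\psi_{f_-}$ becomes $\cW_{\theta_-}^\dagger\psi$, and $O$ becomes $\cW_{\theta_E}O\cW_{-\theta_E}$.

Finally, define a measure on charges, with summation over sites and signs understood, by
\begin{equation}\label{lam}
\lambda(\rd\xi):=\mp i\,\re^{i\mu(\xi)}\rd s\,\Psi_j(\rd v).
\end{equation}
Its total variation $|\lambda|$ does not depend on the record. For any measure on charges, $\Exp(\lambda):=\sum_{k\ge0}\lambda^{\otimes k}/k!$ is a measure on finite lists $\ba$ of charges. We identify a list with its sum.

\begin{thm}\label{th:KS}
Suppose Assumption~\ref{ass}, (\ref{weak}) and (\ref{cut}) hold. For every configuration $f$ and every charge $h$ with $|v|\le1$ (including multiples of the root), almost surely,
\begin{equation}\label{KS}
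\Phi_O(f)=\gamma(f,h)\int\Phi_O^h(f-h+\ba)\,\nu_h(\rd\ba),
\end{equation}
where
\[
\gamma(f,h):=\re^{i\mathfrak m(h)-\Gamma(h,f)+\Gamma(h,h)/2},\qquad \nu_h:=\Exp\big((\re^{-\Gamma(h,\cdot)}-1)\lambda\big).
\]
Furthermore,
\begin{equation}\label{stab}
\Re\Gamma(f,f)\ge0 .
\end{equation}
\end{thm}
\begin{proof}
We work with the numerators $\wp\Phi_O$. First let $V=0$ and $O=\cW_w\otimes O'$, where $O'$ is a constant operator on the reference system. The function $\varphi(x):=\re^{x^\rT\Sigma x/2}\langle\psi,(\cW_x\otimes O')\psi\rangle$ is entire.

Since $\mu(s)$ commutes with $X(s')$ for $s'\ge s$, the factor $\re^{-i\mu(f)}$ turns each inserted operator $\re^{iv^\rT X(s)}$ into $\re^{iv^\rT e(s)}$. An ordered product of such operators is a phase times a Weyl operator of $X(0)$ times a Weyl operator of the input fields. Comparing its expectation with that in the Gaussian model gives
\begin{equation}\label{char}
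\int\re^{ig(y)}\wp\Phi_O(f)\,\rd y=\re^{-\cQ(f+g+w,\,f+g+w)/2}\,\varphi(\su(f+g+w)).
\end{equation}
This extends to complex $g$, because every test functional has all exponential moments in the vectors involved. By (\ref{CCR}) and (\ref{theta}),
\[
\cW_{\theta_-}\cW_x\cW_{\theta_+}=\re^{x^\rT\Sigma\theta+\theta^\rT\Sigma\theta/2}\cW_{x+\theta},\qquad
\cW_{\theta_E}\cW_w\cW_{-\theta_E}=\re^{-\Gamma(h,w)}\cW_w .
\]
Hence (\ref{char}) holds for $\Phi_O^h$ with $\varphi$ replaced by $\re^{-\Gamma(h,w)}\varphi(\cdot+\theta)$.

Now replace $(f,g)$ with $(f-h,g+g_h)$. This decreases the argument of $\varphi$ by $\theta$. Since $h-g_h$ is $\cQ$-orthogonal to test functionals, it changes the exponent in (\ref{char}) by $\Gamma(h,f)+\Gamma(h,w)-\Gamma(h,h)/2$. Uniqueness of Fourier transforms yields
\begin{equation}\label{KS0}
\wp\Phi_O(f)=\gamma(f,h)\,\wp\Phi_O^h(f-h)\qquad(V=0).
\end{equation}
An operator satisfying (\ref{cut}) is a finite sum of integrals of $\cW_w\otimes O'$ against a polynomial times a Gaussian function of $w$, so (\ref{KS0}) extends to it. These operators form a finite-dimensional space, so dependence of $O$ on $y$ is allowed by linearity.

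For $V\ne0$, the two Dyson series express the numerator at $f$ as the integral of the numerator for $V=0$ at $f+\ba$ against $\Exp(\lambda)(\rd\ba)$. By (\ref{unit}), the integral converges absolutely for almost every $y$. Applying (\ref{KS0}) under the integral produces the extra factor $\re^{-\Gamma(h,\ba)}$. This proves (\ref{KS}), because
\[
\re^{-\Gamma(h,\ba)}\Exp(\lambda)=\Exp(\re^{-\Gamma(h,\cdot)}\lambda)=\nu_h*\Exp(\lambda),
\]
and $\nu_h$ has finite variation when $b$ is large enough.

In the Gaussian model with $O=I$, we have $\varphi=1$, and the same calculation with $h=f$ gives $\Phi_I(f)=\re^{i\mathfrak m(f)-\Gamma(f,f)/2}$. Here $\bE|\Phi_I(f)|\le1$ by (\ref{unit}). Also, $\bE|\re^{i\mathfrak m(f)}|\ge1$ by Jensen's inequality, since $\mathfrak m(f)$ is centred. This proves (\ref{stab}).
\end{proof}

Near $(t,o)$, the superscript $h$ in (\ref{KS}) has an exponentially small effect. It is essential in the following bound that the two signs are separated.

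\begin{lem}\label{lem:R}
Under the hypotheses of Theorem~\ref{th:KS}, there are random variables $\cR(f_\pm)\ge0$ with $\bE\,\cR(f_\pm)^2\le K$ such that
\[
|\Phi_O(f)|+\re^{cL}|\Phi_O^h(f)-\Phi_O(f)|\le\cR(f_+)\cR(f_-)
\]
for all $h=(s,j,\pm,v)$ with $|v|\le1$ and $t-s+|j-o|\le L$. The constants do not depend on $\cE$.
\end{lem}
\begin{proof}
Put $a_l:=\re^{-\alpha d_l/4}$. Since $d_l\ge2L$, (\ref{decay}) bounds the entries of $\theta_\pm$ and $\theta_E$ at site $l$ by $K\re^{-\alpha d_l/2}\le\re^{-cL}a_l$.

Consider a word of $k$ positions or momenta at sites $l_1,\dots,l_k$, and give it the weight $a_{l_1}\cdots a_{l_k}/k!$. On the range of the corresponding cut-off, the norm of the word is at most $\sqrt{k!}\prod_i(2+2/a_{l_i})^{1/2}$. Since $\sum_l\sqrt{a_l}\le K$, the weighted sum of these norms over all words is at most $\sum_kK^k/\sqrt{k!}\le K$. Expanding the exponentials gives $\|\cW_{\theta_E}O\cW_{-\theta_E}-O\|\le K\re^{-cL}$.

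For each word, compute $\|\psi_{f_\pm}(y)\|$ with that word applied to the initial vector. Define $\cR(f_\pm)$ as $K\wp^{-1/2}$ times the weighted sum of these norms. Its second moment is bounded by (\ref{unit}) and Minkowski's inequality. Expansion of $\cW_{\theta_\pm}$ proves the claim, since every nonempty word gains a factor $\re^{-cL}$.
\end{proof}

\section{A FINITE LEAST SQUARES PROBLEM}\label{sec:LS}

The \emph{size} of a charge is $\sigma:=1+\lfloor|v|\rfloor$. A non-root charge is \emph{retained} if $t-s+|j-o|\le L$ and $\sigma\le L$. Partition the retained charges into at most $\re^{KL}$ bins. On each bin, the site, the sign, $\lfloor s\rfloor$ and $\sigma$ are constant, while $s$ and $v$ vary by at most $\re^{-L}$. Choose a representative in each bin.

Write $\lambda=\sum_{l=0}^3i^l\lambda_l$, with $0\le\lambda_l\le|\lambda|$, using the Jordan decompositions of its real and imaginary parts. A \emph{type} $\tau$ is a pair of a bin and an index $l$ with $\lambda_l(\text{bin})>0$. It has the representative $\xi_\tau$ and size $\sigma_\tau$ of its bin, and the mass $z_\tau:=i^l\lambda_l(\text{bin})$. Its law $\sP_\tau$ is the normalized restriction of $\lambda_l$ to the bin. The root is a separate type, whose law is concentrated at $\xi_0$.

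A \emph{pattern} $f$ is a finite multiset of pairs $(\tau,\vartheta)$, where the fraction $\vartheta\in[0,1]$ is a multiple of $1/(2\sigma_\tau)$. Pairs with $\vartheta=0$ are ignored when patterns are compared. As an argument of $\Gamma$ or $\gamma$, a pattern stands for $\sum\vartheta\xi_\tau$. We write $0$ for the empty pattern and $\xi_0$ for the root with fraction one. A \emph{move} $h=\pm\xi_\tau/(2\sigma_\tau)$ refers to one of the pairs, and $f-h$ is the pattern with that fraction changed by $\mp1/(2\sigma_\tau)$.

For a complex function $x$ on patterns, the discrete form of the integral in (\ref{KS}) and the normalized residual are
\begin{align}\label{T}
T_hx(f)&:=\sum_{k\ge0}\frac1{k!}\sum_{\tau_1,\dots,\tau_k}\ \prod_{l=1}^kz_{\tau_l}\big(\re^{-\Gamma(h,\xi_{\tau_l})}-1\big)\ x\big((f-h)\cup\{(\tau_1,1),\dots,(\tau_k,1)\}\big),\\
\nonumber U_hx(f)&:=\frac{x(f)-\gamma(f,h)T_hx(f)}{1+|\gamma(f,h)|}.
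\end{align}
The sum is over lists of non-root types of total size at most $L$.

We select finitely many of these equations by growing a tree. A \emph{node} is a list of types $\tau_0,\dots,\tau_k$, beginning with the root, together with fractions $\vartheta_0,\dots,\vartheta_k$ and a complex weight $\omega$. It describes two copies of the system, with the patterns
\[
f^1:=\{(\tau_l,\vartheta_l)\}_l,\qquad f^2:=\{(\tau_l,1-\vartheta_l)\}_l .
\]
Let $P:=\sum_l\sigma_{\tau_l}$. The first node has $k=0$, $\vartheta_0=1$ and $\omega=1$. A node is \emph{large} if $P>L$. Otherwise, it is \emph{balanced} if all its fractions equal $\frac12$, and \emph{interior} if they do not. Only interior nodes have children.

At an interior node, consider the moves $h_l:=\mathrm{sign}(\vartheta_l-\frac12)\xi_{\tau_l}/(2\sigma_{\tau_l})$ for $\vartheta_l\ne\frac12$. The configuration $f^1-f^2$ is a combination of them with positive coefficients. By (\ref{stab}), one of them satisfies $\Re\Gamma(h_l,f^1-f^2)\ge0$. Let $h^1$ be the first such move, and put $h^2:=-h^1$ and $\gamma_a:=\gamma(f^a,h^a)$ for $a=1,2$. The unbounded quantity $\mathfrak m$ cancels in the product:
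\begin{equation}\label{gg}
|\gamma_1\gamma_2|=\big|\re^{-\Gamma(h^1,f^1-f^2)+\Gamma(h^1,h^1)}\big|\le K .
\end{equation}
There is one child for each pair of lists, taken from the sums (\ref{T}) for $h^1$ and $h^2$. In the child, the chosen fraction has moved one step towards $\frac12$. The first list is appended with fractions $1$, and the second with fractions $0$. The weight of the child is $\omega\gamma_1\gamma_2$ times the two coefficients from (\ref{T}).

Every node has $P\le3L$ and is reached in at most $P$ moves. Hence there are at most $\re^{KL^2}$ nodes. With $\delta:=\re^{-c_0L}$, where $c_0>0$ is fixed in Lemma~\ref{lem:mom}, define
\begin{equation}\label{J}
\cJ(x):=\sum_{\text{interior}}|\omega|\sum_{a=1}^2\Big(|x(f^a)|^2+|T_{h^a}x(f^a)|^2+\delta^{-2}|U_{h^a}x(f^a)|^2\Big)
+\delta^{-1}\sum_{\text{large}}|\omega|\sum_{a=1}^2|x(f^a)|^2 .
\end{equation}
This quadratic form does not depend on $\psi$, $E$ or $O$.

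\begin{lem}\label{lem:det}
Any two functions $x,x'$ on patterns satisfy
\[
|x(\xi_0)x'(0)-x'(\xi_0)x(0)|\le K\delta\,(\cJ(x)+\cJ(x')).
\]
\end{lem}
\begin{proof}
At an interior node, put $t_1:=T_{h^1}x(f^1)$ and $t_2:=T_{h^2}x'(f^2)$. By construction, the sum of $\omega x(f^1)x'(f^2)$ over its children equals $\omega\gamma_1\gamma_2t_1t_2$. If $|\gamma_2|\le|\gamma_1|$, use the identity
\[
x(f^1)x'(f^2)-\gamma_1\gamma_2t_1t_2=(1+|\gamma_2|)\,x(f^1)\,U_{h^2}x'(f^2)+\gamma_2(1+|\gamma_1|)\,t_2\,U_{h^1}x(f^1).
\]
Both coefficients on the right are bounded by (\ref{gg}). If $|\gamma_2|>|\gamma_1|$, interchange the copies. The same applies with $x$ and $x'$ interchanged.

Consider now the quantity $\omega(x(f^1)x'(f^2)-x'(f^1)x(f^2))$. By the inequality $2ab\le\delta(a^2+\delta^{-2}b^2)$, its value at an interior node differs from its sum over the children by at most $K\delta$ times the contribution of that node to $\cJ(x)+\cJ(x')$. It vanishes at balanced nodes, where $f^1=f^2$. At a large node, its modulus is at most $\delta$ times the contribution of that node. Summation over the tree proves the lemma.
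\end{proof}

\section{A FRACTIONAL MOMENT BOUND}\label{sec:mom}

For a pattern $f=\{(\tau_l,\vartheta_l)\}_l$, let $x_O(f)$ be the average of $\Phi_O(\sum_l\vartheta_l\xi_l)$ over independent charges $\xi_l$ with laws $\sP_{\tau_l}$, with $y$ held fixed. Thus $x_O(0)=\Phi_O(0)$ and $x_O(\xi_0)=\Phi_O(\xi_0)$. By Fubini's theorem, for almost every $y$, Theorem~\ref{th:KS} and Lemma~\ref{lem:R} hold for $|\lambda|$-almost all charges and all fractions. They can therefore be used inside these averages.

\begin{lem}\label{lem:mom}
Suppose Assumption~\ref{ass} holds. There are $b,\varepsilon_0,c_0$, depending only on $d,r,K_0,\alpha_0$, with the following property. Under (\ref{weak}) and (\ref{cut}), there is an event $\cG$, not depending on $O$ and of probability at least $1-K\re^{-cL}$, such that
\[
\bE\big(\mathbf 1_\cG\sqrt{\cJ(x_O)}\big)\le K\re^{K|u|}.
\]
\end{lem}
\begin{proof}
\emph{Step 1: the event.} By Lemma~\ref{lem:e} and (\ref{zeta}), the entries of $\zeta(s)$ are bounded in mean square, and $\rd\zeta=-\cA^\rT\zeta\rd s-C^\rT\rd\chi$. On $[t-L,t]$, the supremum of the modulus of each entry therefore has mean at most $KL$. Its modulus of continuity at scale $\re^{-L}$ has mean at most $KL\re^{-L/2}$. For the latter bound, use the modulus of continuity of the Wiener process, and the Cauchy-Schwarz inequality for the drift.

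Let $\cG$ be the event that $\mathfrak m$ varies by at most $\re^{-L/5}$ on every bin. Only $O(L^d)$ sites carry bins, and $|v|\le L$ on them. Hence (\ref{loc}), (\ref{Gam}) and Markov's inequality show that $\cG$ fails with probability at most $K\re^{-L/5}$.

In the remaining steps we work on $\cG$, and the constants depend on neither $\cE$ nor $b$.

\emph{Step 2: the residuals.} Fix an interior node and a copy, with pattern $f$ and move $h$. Sample the charges of the node from their laws. Let $f_*$ and $h_*$ be the resulting configuration and charge, and let $\mathrm{Av}$ denote the average over this sampling. By (\ref{KS}) and (\ref{T}),
\begin{align*}
x_O(f)&=\mathrm{Av}\ \gamma(f_*,h_*)\int\Phi_O^{h_*}(f_*-h_*+\ba)\,\nu_{h_*}(\rd\ba),\\
T_hx_O(f)&=\mathrm{Av}\int\Phi_O(f_*-h_*+\ba)\,\tilde\nu(\rd\ba).
\end{align*}
Here, $\tilde\nu$ is obtained from $\nu_{h_*}$ by keeping the lists of retained charges of total size at most $L$, and by evaluating $\Gamma$ at the representatives. Since $P\le L$, the Lipschitz bound for $\Gamma$ gives
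\[
|\gamma(f_*,h_*)/\gamma(f,h)-1|\le K\re^{-L/5}.
\]
By (\ref{decay}), both $|\nu_{h_*}|$ and $|\tilde\nu|$ are dominated by
\[
\bar\nu:=\Exp\big(K^{\sigma(\xi)}\re^{-\alpha\dist(h,\xi)}|\lambda|(\rd\xi)\big).
\]
The mass of $\bar\nu$ is at most $2$ if $b$ is large and $\varepsilon_0$ is small.

Let $\ell$ be the minimal length, for $\dist$, of a spanning tree on the charges of the node and of $\ba$. After enlarging $K$ in $\bar\nu$, we have
\[
|\nu_{h_*}-\tilde\nu|\le K\re^{c_0(\ell-L)}\bar\nu\qquad\text{for any } c_0\in(0,1].
\]
To see this, distinguish three cases. If $\ba$ contains a charge with $t-s+|j-o|>L$, then $\ell\ge L-1$. If its total size exceeds $L$, enlarging $K$ provides a factor $\re^{-L}$. Otherwise, passing to representatives changes each factor by at most $\re^{-L}K^{\sigma(\xi)}\re^{-\alpha\dist(h,\xi)}$.

Choose $c_0$ smaller than $1/5$, $\alpha/8$ and the exponent in Lemma~\ref{lem:R}. Combining the above bounds with that lemma and the Cauchy-Schwarz inequality gives
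\begin{equation}\label{res}
|T_hx_O(f)|^2+\delta^{-2}|U_hx_O(f)|^2\le K\,\mathrm{Av}\int\re^{\alpha\ell/4}\,\cR(f'_+)^2\,\cR(f'_-)^2\,\bar\nu(\rd\ba),
\end{equation}
where $f':=f_*-h_*+\ba$. At any node, we also have $|x_O(f)|^2\le\mathrm{Av}\,\cR(f_{*+})^2\cR(f_{*-})^2$. At a large node, $\delta^{-1}\le\re^P$.

\emph{Step 3: summation over the nodes.} For charges $\xi_0,\dots,\xi_k$ of sizes $\sigma_l$ and total size $P$, define
\[
Y_\pm:=\sum_{\vartheta}\cR\Big(\sum_{l:\ \xi_l\text{ has sign }\pm}\vartheta_l\xi_l\Big)^2,
\]
where the outer sum is over all admissible fractions of the charges of that sign. Then $Y_\pm$ depends only on those charges, and $\bE Y_\pm\le K\prod(2\sigma_l+1)$, with the product taken over them. Every product of squares in Step 2 is at most $Y_+Y_-$.

For each charge of a node, each of its moves and each copy, record the ordered list which that move appended to that copy. The rule for choosing moves is deterministic. Therefore, this ordered tree and the number of moves, which is at most $P$, determine the node. The same holds for a node extended by a list $\ba$ as in (\ref{res}), up to the choice of the copy.

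Each move contributes at most $K$ to the weight, by (\ref{gg}), and each list contributes the inverse factorial of its length. Each appended charge contributes at most $K^\sigma\re^{-\alpha\dist}$, with the distance taken to its parent. It is integrated against $\sum_\tau|z_\tau|\sP_\tau\le4|\lambda|$, or against $|\lambda|$ itself.

Label the $k$ non-root charges in all $k!$ ways and forget the order within each list. This replaces the inverse factorials with $1/k!$. A charge with parent $\xi_l$ has at most $2\sigma_l$ choices of move and copy. Consequently,
\begin{equation}\label{trees}
\cJ(x_O)\le\sum_{k\ge0}\frac1{k!}\int K^P\re^{\alpha\ell/4}\,Y_+Y_-\sum_\pi\prod_{l=1}^k\sigma_{\pi(l)}\re^{-\alpha\dist(\xi_l,\xi_{\pi(l)})}\ \rd|\lambda|^{\otimes k},
\end{equation}
where $\pi$ runs over the parent maps of trees on $\{0,\dots,k\}$ rooted at $0$.

\emph{Step 4: separation of the signs.} The \emph{cell} of a charge is $\mathsf c=(\lfloor s\rfloor,j,\pm)$. Let $\mathsf c_l$ be the cell of $\xi_l$, and let $k_{\mathsf c}$ be the number of non-root charges in $\mathsf c$. Every tree has length at least $\ell$, so the sum over $\pi$ is at most
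\[
\re^{-\alpha\ell/2}\prod_{l=1}^kQ_l,\qquad Q_l:=\sum_{l'=0}^k\sigma_{l'}\re^{-\alpha\dist(\xi_l,\xi_{l'})/2}.
\]
The sum $\sum_lQ_l/k_{\mathsf c_l}$ counts each occupied cell once, so it is at most $KP$. The arithmetic-geometric mean inequality gives
\[
\prod_lQ_l\le(KP/k)^k\prod_{\mathsf c}k_{\mathsf c}^{k_{\mathsf c}}\le\re^{KP}\prod_{\mathsf c}k_{\mathsf c}^{k_{\mathsf c}}.
\]
Given occupation numbers $\mathbf k=(k_{\mathsf c})$ arise from $k!/\prod k_{\mathsf c}!$ assignments of cells, and they determine $\ell$. Since $k_{\mathsf c}^{k_{\mathsf c}}\le\re^{k_{\mathsf c}}k_{\mathsf c}!$, the bound (\ref{trees}) becomes
\[
\cJ(x_O)\le\sum_{\mathbf k}\re^{-\alpha\ell(\mathbf k)/4}\,\mathcal I_+(\mathbf k)\,\mathcal I_-(\mathbf k).
\]
Here, $\mathcal I_\pm$ is the integral of $K^{P_\pm}Y_\pm$ over the charges of sign $\pm$, each integrated against $|\lambda|$ on its prescribed cell, and $P_\pm$ is their total size. The root is counted in $P_+$ but not integrated.

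Choose $b$ so large that $K^\sigma(2\sigma+1)\le3K\re^{b|v|}$. Since $|\lambda|$ is deterministic,
\[
\bE\sqrt{\mathcal I_+\mathcal I_-}\le\sqrt{\bE\mathcal I_+\,\bE\mathcal I_-}\le K^{\sigma_0}(K\varepsilon)^{k/2}.
\]
A depth-first traversal of a minimal spanning tree lists the cells, with multiplicities, along a path from the root of length at most $2\ell$. By subadditivity of the square root,
\[
\bE\big(\mathbf 1_\cG\sqrt{\cJ(x_O)}\big)\le K^{\sigma_0}\sum_{k\ge0}\Big(\sqrt{K\varepsilon}\ \sup_{\mathsf c'}\sum_{\mathsf c}\re^{-\alpha\dist(\mathsf c,\mathsf c')/16}\Big)^k\le2K^{\sigma_0}
\]
once $\varepsilon_0$ is small enough. Finally, $\sigma_0\le1+|u|$.
\end{proof}

\section{ACCURACY OF THE LOCAL FILTER AND DECAY OF POSTERIOR CORRELATIONS}\label{sec:filt}

Take $S=E=\emptyset$. Let $\hat x$ minimize $\cJ(x)$ subject to $x(0)=1$, with least Euclidean norm in case of nonuniqueness. The \emph{local filter} $\widehat\Phi_L(t,u)$ is the point of the closed unit disc nearest to $\re^{iu^\rT\mu(t)}\hat x(\xi_0)$. It does not use the initial state.

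\begin{thm}\label{th:filter}
Suppose Assumption~\ref{ass} and the weak nonlinearity condition (\ref{weak}) hold. Let $u$ be supported within distance $r$ of a site, and let $L$ be an integer with $1\le L\le t/2$. Then, for every initial state satisfying (\ref{energy}),
\begin{equation}\label{main}
\bE\big|\Phi(t,u)-\widehat\Phi_L(t,u)\big|\le K\re^{K|u|-cL}.
\end{equation}
The least squares problem has at most $\re^{KL^2}$ unknowns and terms. It is determined by the at most $\re^{KL}$ numbers $z_\tau$, $\mathfrak m(\xi_\tau)$ and $\Gamma(\xi_\tau,\xi_{\tau'})$. The constants do not depend on $\Lambda$ or $t$.
\end{thm}
\begin{proof}
By (\ref{energy}) and Markov's inequality,
\begin{equation}\label{trunc}
\|(I-\Pi_0)\psi\|^2\le\cE\sum_l\re^{-\alpha d_l/4}\le K\re^{-cL}.
\end{equation}
Replacing $\psi$ with $\Pi_0\psi/\|\Pi_0\psi\|$ at most doubles $\cE$. It changes the unnormalized conditional state $\wp\rho$ by at most $K\re^{-cL}$ in trace norm integrated over $y$. The left-hand side of (\ref{main}) is a $2$-Lipschitz function of $\wp\rho$ in this norm, because $\widehat\Phi_L$ is a fixed function of the record with modulus at most one. We may therefore assume (\ref{cut}).

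Since $x_I(0)=1$, we have $\cJ(\hat x)\le\cJ(x_I)$. Lemma~\ref{lem:det} and the inequality $|\Phi|\le1$ give
\[
|\Phi-\widehat\Phi_L|\le\min(2,K\delta\cJ(x_I))\le K\sqrt{\delta\cJ(x_I)}.
\]
Now (\ref{main}) follows from Lemma~\ref{lem:mom}, with the trivial bound $2$ used outside $\cG$. The size of the problem was estimated in Section~\ref{sec:LS}.
\end{proof}

The input numbers are explicit integrals of the Kalman trajectory, the smoother variable (\ref{zeta}) and the linear system kernels. Once they are available, mean accuracy $\delta'$ for bounded $u$ requires $\exp(O(\ln^2(1/\delta')))$ operations, for all $t\ge K\ln(1/\delta')$ and small $\delta'$. This count excludes running the linear filter and evaluating those integrals. Since one function of the record serves all initial states, (\ref{main}) also shows that the exact filter forgets its initial condition locally, at a rate independent of $\Lambda$.

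The next theorem allows the distant observable to act on arbitrarily many sites and to be chosen after the data are seen.

\begin{thm}\label{th:corr}
Suppose Assumption~\ref{ass}, (\ref{energy}) and (\ref{weak}) hold. Let $u$ be supported within distance $r$ of $o$, and let the disjoint sets $S,E$ avoid its support. Then the state $\rho$, conditioned on the record and on coherent state measurements in $S$, satisfies
\begin{equation}\label{corr}
\bE\sup_{\|O\|\le1}\big|\Tr(\rho\cW_uO)-\Tr(\rho\cW_u)\Tr(\rho O)\big|\le K\re^{K|u|-c\min(t,\dist(o,E))},
\end{equation}
where $O$ acts on $E$ and the reference system.
\end{thm}
\begin{proof}
Take $L:=\lfloor\min(t,\dist(o,E))/2\rfloor$. The supremum, multiplied by $\wp$, is a $4$-Lipschitz function of the positive operator $\wp\rho$ in trace norm. By (\ref{trunc}), we may again assume that $\psi=\Pi_0\psi$.

Choose a maximizer $O(y)$ measurably, by polar decomposition. Replacing it with $\Pi_EO\Pi_E$ changes the covariance by at most $4(\Tr\rho(I-\Pi_E))^{1/2}$. Recall that $\rho$ has been translated by $-\mu(t)$. Hence Lemma~\ref{lem:e} and the argument for (\ref{trunc}) bound the mean of this change by $K\re^{-cL}$.

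Now (\ref{cut}) holds, and the covariance equals $x_O(\xi_0)x_I(0)-x_I(\xi_0)x_O(0)$. Its modulus is at most $2$, and therefore, by Lemma~\ref{lem:det}, at most $K\sqrt\delta\,(\sqrt{\cJ(x_O)}+\sqrt{\cJ(x_I)})$. Lemma~\ref{lem:mom} completes the proof.
\end{proof}

\section{AREA LAW AND PURIFICATION IN THE CASE OF COMPLETE DETECTION}\label{sec:area}

Let $\sH$ denote the von Neumann entropy. For $\Lambda_0\subset\Lambda$, let $\rho_{\Lambda_0}(t)$ be the state of these sites conditioned on the record. Let $\partial\Lambda_0$ be the set of sites of $\Lambda_0$ with a nearest neighbour in $\Lambda\setminus\Lambda_0$.

\begin{thm}\label{th:area}
Suppose Assumption~\ref{ass}, (\ref{energy}) and (\ref{weak}) hold, and detection is complete. Then, for all $\Lambda_0\subset\Lambda$ and $t\ge0$,
\begin{equation}\label{area}
\bE\,\sH(\rho_{\Lambda_0}(t))\le K\big(|\partial\Lambda_0|+|\Lambda_0|\re^{-ct}\big).
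\end{equation}
In particular, $\bE\,\sH(\rho_\Lambda(t))\le K|\Lambda|\re^{-ct}$.
\end{thm}
\begin{proof}
We use Frenkel's formula \cite{F} for the relative entropy of density matrices, in the form given in \cite{HT}:
\[
\mathsf D(\rho_1\|\rho_2)=\int_1^\infty\big(a^{-1}\Tr(\rho_1-a\rho_2)_++a^{-2}\Tr(\rho_2-a\rho_1)_+\big)\rd a .
\]
Each trace is at most $\frac12\|\rho_1-\rho_2\|_1$, and the first vanishes once $\rho_1\preccurlyeq a\rho_2$. Hence,
\begin{equation}\label{rev}
\rho_1\preccurlyeq a_0\rho_2\quad\Longrightarrow\quad \mathsf D(\rho_1\|\rho_2)\le\tfrac12\|\rho_1-\rho_2\|_1(1+\ln a_0).
\end{equation}
This extends to infinite dimensions by lower semicontinuity, after applying channels with finite-dimensional output which converge to the identity.

Put $E:=\Lambda\setminus\Lambda_0$, and measure the sites of $\Lambda_0$ one after another in coherent states. Since detection is complete, the conditional state of the unmeasured sites and the reference system is pure at every stage. Let $\bar\rho$ be its restriction to $E$ and the reference system. Before the measurements, $\sH(\bar\rho)=\sH(\rho_{\Lambda_0}(t))$, which has finite mean by Lemma~\ref{lem:e}. After them, $\sH(\bar\rho)=0$. It remains to bound the mean decrease at each stage.

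Let $S$ be the set of sites already measured and $o$ the next site. Given $y$, the outcome $x\in\mR^2$ at $o$ has a density $\phi(x)$ and leaves $E$ and the reference system in a state $\bar\rho_x$. The mean decrease of entropy, given $y$, is
\[
\Delta:=\int\phi(x)\,\mathsf D(\bar\rho_x\|\bar\rho)\,\rd x .
\]
The measurement has operator density $|x\rangle\langle x|/(2\pi)\preccurlyeq I$. Therefore, $\phi(x)\bar\rho_x\preccurlyeq\bar\rho$ and $\phi\le1$.

For $u$ supported at $o$, the Fourier transform of $\phi(x)\Tr((\bar\rho_x-\bar\rho)O)$ is $\re^{-|u|^2/4}$ times the covariance in (\ref{corr}). The Gaussian factor absorbs $\re^{K|u|}$. By Fourier inversion,
\[
\epsilon:=\sup_x\phi(x)\|\bar\rho_x-\bar\rho\|_1\qquad\text{satisfies}\qquad \bE\epsilon\le K\re^{-c\min(t,\dist(o,E))}.
\]
By (\ref{rev}), the integrand in $\Delta$ is at most $\min(\epsilon,\phi)(1+\ln(1/\phi))\le K\epsilon^{1/8}\phi^{5/8}$. Since $(1+|x|^2)^{-5/3}$ is integrable on $\mR^2$, H\"older's inequality gives
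\[
\Delta\le K\epsilon^{1/8}\Big(\int(1+|x|^2)\phi(x)\,\rd x\Big)^{5/8}.
\]
The last integral has bounded mean by Lemma~\ref{lem:e}. Another application of H\"older's inequality yields $\bE\Delta\le K\re^{-c\min(t,\dist(o,E))}$.

Now sum over $o\in\Lambda_0$. Since $\Lambda$ is a box, $\dist(o,E)\ge\dist(o,\partial\Lambda_0)$, and so $\sum_o\re^{-c\dist(o,E)}\le K|\partial\Lambda_0|$. This proves (\ref{area}).
\end{proof}

For example, consider the lattice sine-Gordon Hamiltonian
\[
\frac12|p|^2+\frac12\sum_{\{j,l\}:\,|j-l|=1}(q_j-q_l)^2+a\sum_j\cos q_j
\]
in any dimension, with every position monitored at a rate $\kappa>0$ and unit efficiency. By Theorems~\ref{th:pos} and~\ref{th:area}, the bound (\ref{area}) holds for all $|a|\le a_*(d,\kappa)$, where $a_*(d,\kappa)>0$ however small $\kappa$ is.

\section{CONCLUSION}\label{sec:conc}

For a finite range lattice system with a stable localized Kalman filter, a weak potential in Weyl quantization form and bounded initial energy at each site, we have constructed local corrections to the Kalman filter which converge exponentially to the exact posterior QCF, uniformly in the lattice size and in time. The same estimate gives decay of posterior correlations and, under complete detection, an area law and purification in logarithmic time.

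The smallness threshold depends on the measurement rate and has not been optimized. The results do not cover unbounded polynomial potentials, or strong nonlinearity combined with weak measurement. The size of the least squares problem is quasi-polynomial in the inverse accuracy, and we do not know whether it can be made polynomial.

\end{document}
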